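# ONLINE INVERSE CENTER LOCATION PROBLEM ON A TREE

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how to keep a given vertex a center of a tree whose edge lengths change from round to round. The lengths are corrected by bounded additive adjustments that keep them positive, each change of an adjustment has a linear cost, and every round is assumed feasible. Solving the inverse center location problem optimally in each round is shown not to be competitive. An algorithm with $O(|V|)$ time per round and competitive ratio $16k\kappa$ is presented, where $k$ is the number of leaves and $\kappa$ is the ratio of the largest to the smallest unit cost. This order is best possible: for all $k\ge5$ and $\kappa\ge1$ there is an instance on which no deterministic algorithm has ratio below $k\kappa/80$. On a network with one cycle, there may be no competitive deterministic algorithm even for equal costs. The lower bounds use some edges that cannot be adjusted.

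**Key words** Center location, competitive analysis, inverse optimization, tree, tropical convexity.

## 1 Introduction

A center of a network is a vertex whose distance to the farthest vertex is smallest, and it is the natural site for an emergency facility. After the facility has been built, changes in traffic may deprive it of this position. The inverse center location problem asks for the cheapest modification of the edge lengths that makes it a center again. Yang and Zhang [1] motivated the problem in this way and solved it on trees.

But traffic does not change only once. A control measure that is cheapest today may have to be withdrawn tomorrow, while a more expensive one could have stayed in place for a long time. We therefore ask what it costs to *keep* a vertex a center when the future travelling times are unknown, and whether the cheapest repair is the right one to make.

The formal setting is the following. Let $T=(V,E)$ be a tree with $k$ leaves, and let $s$ be a vertex of degree at least 2. We are given fixed finite bounds $b^+,b^-\ge0$ and unit costs $c^+,c^->0$ on the edges. An *adjustment* is a vector $x$ with $-b^-\le x\le b^+$. As in [1], weight vectors satisfy $w>b^-$, so adjusted lengths are positive. Unlike [1], we allow zero bounds, and we call an edge *rigid* if both of its bounds are zero. Let $X(w)$ be the set of adjustments $x$ such that $s$ is a center under $w+x$. Starting from $x_0=0$, in each round $t=1,2,\dots,n$,

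a) a weight vector $w_t$ with $X(w_t)\ne\emptyset$ is revealed;

b) an adjustment $x_t\in X(w_t)$ is chosen without knowledge of later rounds; and

c) the cost
$$\sum_{e\in E}\Big[c^+(e)\big(x_t(e)-x_{t-1}(e)\big)_++c^-(e)\big(x_{t-1}(e)-x_t(e)\big)_+\Big]$$
is paid, where $(a)_+=\max\{a,0\}$.

For $n=1$ this is the problem of [1]. A sequence $x_1,\dots,x_n$ with $x_t\in X(w_t)$ is called a *plan*. Let OPT be the least cost of a plan, and let ALG be the cost of an online algorithm. The algorithm is *$\rho$-competitive* if $\mathrm{ALG}\le\rho\,\mathrm{OPT}+\beta$ for all sequences, where $\beta$ depends only on $(T,s,b^\pm,c^\pm)$. All algorithms in this paper are deterministic. We write $\kappa=c_{\max}/c_{\min}$ for the ratio of the largest to the smallest unit cost.

The one-round problem is strongly NP-hard on general networks [2]. On trees, the $O(|V|^2\log|V|)$ bound of [1] was improved to $O(|V|^2)$ by Alizadeh and Burkard [3]; see [4, 5] for special cases. We know of no work on the online problem. Online location models such as [6, 7] move the facilities instead of modifying the network.

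General results on online algorithms do not answer the question. The bound for metrical task systems [8] grows with the number of states, which is infinite here. Convex sets can be chased with a ratio equal to the dimension in every norm [9], and faster-than-linear improvements are known for approximately chasing packing and covering polytopes [10]. However, $X(w)$ is not convex, because one has to choose which path to lengthen. For nonconvex sets, even unions of two intervals of a line cannot be chased competitively [11].

We show that the best competitive ratio, in the worst case over trees with $k\ge5$ leaves and cost ratio $\kappa$, is $\Theta(k\kappa)$. In particular, the dependence on the costs, which is absent for convex sets, is linear already on a tree with five leaves.

The upper bound rests on a change of variables that makes the feasible sets closed under componentwise maximum, as in tropical convexity [12]. Repeated projection from above onto such sets is a known method for finding a common point [13, 14], and we combine it with the usual doubling of an estimate of the optimum. The lower bounds use averaging over offline plans, as in [8, 15]. The device of hiding a nonconvex problem on a line inside a plane is similar to the one in [11].

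Section 2 gives the change of variables. The algorithm is presented in Section 3 and the matching lower bound in Section 4. Section 5 treats equal costs, including the failure of the cheapest repair and the effect of a cycle. Section 6 lists some open questions.

## 2 Potential Formulation

Let $u_1,\dots,u_p$ be the neighbors of $s$, and let $T_i$ be the component of $T-s$ that contains $u_i$. We call $T_i$ a *branch*, the edges $[s,u_i]$ *root edges*, and all other edges *inner edges*. An inner edge is always written $[u,v]$ with $u$ nearer to $s$. For given positive lengths, let $\ell_i$ be the length of $[s,u_i]$, and let $H_i=\max\{d(u_i,v)\mid v\in T_i\}$.

The first assertion is a form of Assertion 2 of [1]. We state it so that it also applies to the network of Section 5.

**Assertion 1** *In any connected network in which all edges at $s$ are bridges, $s$ is a center if and only if*
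$$H_i\le\max_{j\ne i}(\ell_j+H_j),\qquad i=1,\dots,p.\tag{1}$$
*If the $i$th inequality fails, then $H_i>H_j$ for all $j\neq i$, so at most one inequality fails.*

*Proof* Let $A_i$ be the right-hand side of (1), and let $R(v)$ be the largest distance from $v$. Then
$$R(s)=\max\{\ell_i+H_i,A_i\},\qquad R(u_i)=\max\{H_i,\ell_i+A_i\},$$
and $R(v)\ge\ell_i+A_i$ for every $v\in T_i$. If $H_i\le A_i$, then $R(s)\le\ell_i+A_i\le R(v)$ for all $v\in T_i$. If $H_i>A_i$, then $R(u_i)<\ell_i+H_i=R(s)$, and $H_i>H_j$ for all $j\ne i$. ∎

The lengths of the root edges occur only on the right-hand side of (1). Hence lengthening a root edge never does harm. We control all root edges by one parameter $Y\ge0$, giving $[s,u_j]$ the adjustment
$$y_j(Y)=\min\{b^+([s,u_j]),\,Y\}.$$

The inner edges are controlled by a *potential*, that is, a vector $\pi\in\mathbb R^V$ with $\pi(u_1)=\dots=\pi(u_p)=\pi(s)$. Let $x[\pi,Y]$ be the vector with value $\pi(v)-\pi(u)$ on each inner edge $[u,v]$ and value $y_j(Y)$ on $[s,u_j]$.

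Fix $w$ and $Y$. Put $a(v)=d_w(u_i,v)$ for $v\in T_i$, and
$$M_i(\pi)=\max_{v\in T_i}\big(a(v)+\pi(v)\big).$$
Under $w+x[\pi,Y]$ we have $\ell_j=w([s,u_j])+y_j(Y)$ and $H_i=M_i(\pi)-\pi(s)$. By Assertion 1, $x[\pi,Y]\in X(w)$ if and only if
$$-b^-(e)\le\pi(v)-\pi(u)\le b^+(e)\qquad\text{for all inner edges }e=[u,v],\tag{2}$$
$$M_i(\pi)\le\max_{j\ne i}\big(\ell_j+M_j(\pi)\big)\qquad\text{for all }i.\tag{3}$$
Let $K_w(Y)$ be the set of potentials $\pi\in[-Y,0]^V$ that satisfy (2) and (3). This set is compact and grows with $Y$. Vectors are compared componentwise.

**Assertion 2** *$K_w(Y)$ is closed under componentwise maximum. If it contains an element $\le\pi$, then it contains a greatest such element.*

*Proof* A constraint $\pi(v)\le\pi(u)+b$ that holds for two vectors also holds for their maximum. The same is true of (3), since $M_i(\max\{\pi,\sigma\})=\max\{M_i(\pi),M_i(\sigma)\}$ and the right-hand side of (3) is nondecreasing. Therefore, among the elements $\le\pi$, one with the largest sum of coordinates is the greatest. ∎

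The *variation* of a plan $x_1^*,\dots,x_n^*$ is $\sum_t\|x_t^*-x_{t-1}^*\|_1$, where $x_0^*=0$. However a plan oscillates, it can be described by potentials that only go down.

**Assertion 3** *If there is a plan of variation $L$, then there are potentials $0=\pi_0^*\ge\pi_1^*\ge\dots\ge\pi_n^*$ such that $\pi_t^*\in K_{w_t}(Y)$ for all $t\ge1$ and all $Y\ge L$.*

*Proof* We obtain $\pi_t^*$ from $\pi_{t-1}^*$ by treating the inner edges one at a time. Let $e=[u,v]$ and $\delta=x_t^*(e)-x_{t-1}^*(e)$. If $\delta<0$, subtract $|\delta|$ at all vertices on the $v$-side of $e$. If $\delta>0$, subtract $\delta$ at all vertices on the $u$-side. This changes the difference across $e$ by $\delta$, leaves the differences across all other edges unchanged, and lowers each coordinate by at most $|\delta|$.

Consequently $-L\le\pi_t^*\le0$, and $x[\pi_t^*,Y]$ agrees with $x_t^*$ on the inner edges. On a root edge we have $x_t^*([s,u_j])\le y_j(L)\le y_j(Y)$. Hence (1) remains true for $x[\pi_t^*,Y]$. ∎

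Define $Y(w)=\min\{Y\ge0\mid K_w(Y)\ne\emptyset\}$. If $X(w)\ne\emptyset$, then this set is nonempty by Assertion 3, and the minimum is attained because the constraints are closed in $(\pi,Y)$.

## 3 Competitive Algorithm

The algorithm keeps a pair $(\pi,Y)$, initially $(0,0)$. In round $t$ it performs one of two steps and then outputs $x_t=x[\pi,Y]$.

**Step 1** If $K_{w_t}(Y)$ contains an element $\le\pi$, replace $\pi$ by the greatest such element.

**Step 2** Otherwise, replace $Y$ by $\max\{2Y,Y(w_t)\}$, and then replace $\pi$ by the greatest element of $K_{w_t}(Y)$.

The algorithm never reads the costs, and it changes nothing as long as $s$ remains a center.

**Assertion 4** *If there is a plan of variation $L$, then on each edge the algorithm's increases add up to at most $4L$, and so do its decreases.*

*Proof* Step 2 strictly increases $Y$, since $Y(w_t)>0$ if it is performed with $Y=0$. Call a maximal run of rounds with the same output value of $Y$ a *phase*. Take $\pi_t^*$ from Assertion 3.

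We claim that once $Y\ge L$, Step 2 is never performed again. If $Y\ge L$ holds initially, then $\pi=\pi_0^*$ at that moment. If it first holds after Step 2 in round $t$, then $\pi\ge\pi_t^*$, because $\pi$ is the greatest element of $K_{w_t}(Y)$. Now suppose that $\pi\ge\pi_t^*$ after round $t$. Then $\pi_{t+1}^*$ is an element of $K_{w_{t+1}}(Y)$ below $\pi$. So Step 1 applies, and the new potential is at least $\pi_{t+1}^*$. The claim follows by induction.

Thus Step 2 is performed only when $Y<L$. Since $Y(w_t)\le L$, we always have $Y\le2L$. The positive values of $Y$ at least double from phase to phase, so the values of all phases add up to at most $4L$. A root edge is only lengthened, by at most $2L$ in total.

Consider an inner edge $[u,v]$ and a phase with value $Y$. Put the constant potential $0$ before the potentials of the phase, and the constant potential $-Y$ after them. The resulting sequence is nonincreasing. Along it, $\pi(v)-\pi(u)$ increases in total by at most the total decrease of $\pi(u)$, which is $Y$. Similarly, it decreases in total by at most $Y$. Both added potentials give the edge the adjustment zero, and inserting zeros between the phases cannot reduce the total increase or decrease. Summing over the phases completes the proof. ∎

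Next we show how to carry out the two steps in linear time. For vertices $u,v$, let $B(u,v)$ be the sum, along the path from $u$ to $v$, of $b^+(e)$ for inner edges traversed away from $s$ and $b^-(e)$ for inner edges traversed toward $s$. Root edges contribute zero. A vector $\sigma$ is a potential satisfying (2) if and only if
$$\sigma(v)\le\sigma(u)+B(u,v)\qquad\text{for all }u,v.$$
Define
$$q(v)=\min_{u\in T_1}\big(B(u,v)-a(u)\big),\qquad v\in V.$$
This vector does not depend on $Y$, and it is computed by one pass toward $s$ and one pass away from $s$. By the triangle inequality for $B$, it is a potential satisfying (2). Taking $u=v$ shows that $M_1(q)\le0$. Moreover, every potential $\sigma$ satisfying (2) obeys
$$\sigma\le M_1(\sigma)+q,\tag{4}$$
because $\sigma(v)\le\sigma(u)+B(u,v)\le M_1(\sigma)-a(u)+B(u,v)$ for all $u\in T_1$.

Let $U$ be the set of vertices of $T_2,\dots,T_p$. Put $\bar a(v)=\ell_j+a(v)$ for $v\in T_j$, and
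$$Q=\{v\in U\mid\bar a(v)+q(v)\ge0\}.$$
Membership in $Q$ means that the path to $v$ can be made as long as the least attainable height of $T_1$. This corresponds to the feasibility test (12) of [1].

**Assertion 5** *Let $\pi$ be a potential that satisfies* (2) *and violates* (3) *for $i=1$. If $Q=\emptyset$, then no potential satisfies* (2) *and* (3)*. Otherwise, the greatest potential $\le\pi$ that satisfies* (2) *and* (3) *is*
$$\pi'=\min\{\pi,\ \theta+q\},\qquad\text{where }\theta=\max_{v\in Q}\big(\bar a(v)+\pi(v)\big).$$

*Proof* Let $\sigma$ satisfy (2) and (3). Then $M_1(\sigma)\le\bar a(v)+\sigma(v)$ for some $v\in U$, and (4) shows that $v\in Q$. If also $\sigma\le\pi$, then $M_1(\sigma)\le\theta$, and (4) gives $\sigma\le\pi'$.

It remains to check that $\pi'$ is feasible. As the minimum of two potentials satisfying (2), it is a potential satisfying (2). For $v\in Q$ we have $\bar a(v)+\pi'(v)\le\theta$, with equality at a vertex that attains $\theta$. For $v\in U\setminus Q$ we have $\bar a(v)+\pi'(v)\le\bar a(v)+q(v)+\theta<\theta$. Hence
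$$\max_{j\ne1}\big(\ell_j+M_j(\pi')\big)=\theta.\tag{5}$$

We show that $M_1(\pi')=\theta$. First, $M_1(\pi')\le\theta+M_1(q)\le\theta$. Since $\pi$ violates (3) for $i=1$, some $v\in T_1$ has $a(v)+\pi(v)>\theta$. Then $\pi(v)>\theta+q(v)$, so
$$\pi'(v)=\theta+q(v)=\theta+B(u,v)-a(u)$$
for some $u\in T_1$. By (2), $\pi'(u)\ge\pi'(v)-B(u,v)=\theta-a(u)$, and so $M_1(\pi')\ge\theta$.

Together with (5), this gives (3) for $i=1$. For $j\ne1$ it gives $M_j(\pi')<\theta<\ell_1+M_1(\pi')$. ∎

If $\pi$ satisfies (3), Step 1 leaves it unchanged. Otherwise we number the violating branch 1, and Step 1 applies exactly when $Q\ne\emptyset$ and $\pi'\ge-Y$. The greatest element needed in Step 2 is found in the same way, starting from $\pi=0$.

**Assertion 6** *$Y(w)$ can be computed in linear time.*

*Proof* Number the branches so that $h=M_1(0)$ is the largest of the $M_i(0)$. For $\pi=0$, only the first inequality of (3) can fail. Note that $q\ge-h$, with equality at a vertex of $T_1$ that maximizes $a$. We claim that $K_w(Y)\ne\emptyset$ if and only if there are $j\ne1$ and $v\in T_j$ with
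$$d_w(s,v)+y_j(Y)\ge\max\{-q(v),\ h-Y\}.\tag{6}$$
The left-hand side is $\bar a(v)$. If $\pi=0$ satisfies (3), then $0\in K_w(Y)$ and some $v\in U$ has $\bar a(v)\ge h$, so both statements are true. Otherwise, apply Assertion 5 with $\pi=0$. If $Q\neq\emptyset$, the smallest coordinate of $\pi'$ is $\theta-h$. Thus $K_w(Y)\ne\emptyset$ exactly when some $v\in Q$ has $\bar a(v)\ge h-Y$, which is (6).

Put $D=d_w(s,v)$ and $b=b^+([s,u_j])$. Inequality (6) is solvable if and only if $b\ge-q(v)-D$, and its least solution $Y\ge0$ is then
$$\max\{0,\ -q(v)-D,\ (h-D)/2,\ h-D-b\}.$$
We take the minimum over $v\in U$. ∎

Finally, we replace the number of edges by the number of leaves. A *chain* is a maximal path of inner edges whose interior vertices have degree 2 in $T$. Replace each chain by one edge whose weight and bounds are the sums over the chain. A branch containing $k_i$ leaves of $T$ then has at most $2k_i-1$ inner edges, so the reduced tree has at most $2k$ edges.

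Condition (1) depends only on the sums over the chains. Hence a plan on $T$ gives a plan on the reduced tree of no greater variation. Conversely, we spread an adjustment $\xi$ of a chain over its edges, in proportion to $b^+$ if $\xi>0$ and in proportion to $b^-$ if $\xi<0$. The shares respect the bounds, add up to $\xi$, and are nondecreasing in $\xi$. So this step preserves the variation.

Run the algorithm on the reduced tree. An optimal plan has variation $L\le\mathrm{OPT}/c_{\min}$. By Assertion 4, the algorithm has variation at most $2k\cdot8L$, and its cost is at most $16kLc_{\max}$. This proves the following theorem.

**Theorem 1** *The online inverse center location problem on a tree with $k$ leaves has an algorithm that uses $O(|V|)$ arithmetic operations per round, does not read the costs, and satisfies $\mathrm{ALG}\le16k\kappa\cdot\mathrm{OPT}$ on every sequence.*

## 4 Matching Lower Bound

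In Sections 4 and 5 we take $b^-=0$ and $c^+=c^-$, so every positive weight vector is allowed. For a leaf $l$, let $x(l)$ be the sum of $x$ over the path from $s$ to $l$. We first describe two kinds of conditions that the weights can impose.

**Assertion 7** *Suppose that all root edges and all edges of $T_1$ are rigid, and that $T_1$ has an edge. Let $S$ be a nonempty set of leaves outside $T_1$, none adjacent to $s$, and let $\theta_l$, $l\in S$, be real numbers.*

i) *There is a $w>0$ such that $X(w)$ is the set of adjustments with $x(l)\ge\theta_l$ for some $l\in S$.*

ii) *If $S$ lies in one branch, there is a $w>0$ such that $X(w)$ is the set of adjustments with $x(l)\le\theta_l$ for all $l\in S$.*

*Proof* Let $r$ be a leaf of $T$ in $T_1$, and let $\Lambda$ be large compared with $|V|$, the bounds and the numbers $|\theta_l|$. All edges not mentioned below have weight 1.

For i), choose the weights of the pendant edges at $S$ and $r$ so that $d_w(s,l)=\Lambda-\theta_l$ for $l\in S$ and $H_1=\Lambda$. Put $\ell_1=2\Lambda$. The first inequality of (1) reads $\Lambda\le\max_{l\in S}(\Lambda-\theta_l+x(l))$, and the others always hold.

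For ii), let $S\subseteq T_j$. Choose these weights so that $d_w(u_j,l)=\Lambda-\theta_l$ for $l\in S$ and $\ell_1+H_1=\Lambda$. Put $\ell_j=2\Lambda$. The $j$th inequality of (1) reads $\max_{l\in S}(\Lambda-\theta_l+x(l))\le\Lambda$, and the others always hold. ∎

From now on, we *request* such a condition instead of specifying $w$.

Fix $k\ge5$ and $\kappa\ge1$. Put $m=\lfloor(k-1)/4\rfloor\ge k/8$, take an integer $N\ge8(\kappa+1)$, and let $Z=2N+1$. The vertex $s$ has two neighbors $u_1,u_2$, and $u_1$ carries $k-4m$ leaves. The vertex $u_2$ has children $g_1,\dots,g_{2m}$, and each $g_i$ carries two leaves $l_i,l_i'$. The adjustable edges are the following:

- $[u_2,g_i]$, with adjustment $z_i\in[0,Z]$ and unit cost 1;
- $[g_i,l_i']$, with adjustment $\alpha_i\in[0,2N]$ and unit cost $\kappa$.

All other edges are rigid and have unit cost 1. The indices are grouped into $m$ pairs $\{2j-1,2j\}$. The idea is to make the algorithm move the expensive variables of some pair, while an offline plan keeps the two expensive variables of one pair equal and almost fixed, and moves the cheap ones.

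The adversary keeps a *record* $(a_{2j-1},a_{2j})$ of the algorithm's expensive variables for each pair, initially $(0,0)$. Name the indices of a pair $i,i'$ so that $a_i\ge a_{i'}$. The record defines the two *tests*
$$\alpha_i\le\tau_i:=a_i-1,\qquad\alpha_{i'}\ge\tau_{i'}:=a_{i'}+1.\tag{7}$$
Thus every index has one test, with a threshold in $[-1,Z]$. For every index $i$, put
$$P_i=x(l_i)-Z=z_i-Z,\qquad P_i'=x(l_i')-Z-\tau_i=z_i-Z+\alpha_i-\tau_i.$$
Let $(\mathrm{lo}_i,\mathrm{hi}_i)=(P_i',P_i)$ if the test is $\alpha_i\le\tau_i$, and let $(\mathrm{lo}_i,\mathrm{hi}_i)=(P_i,P_i')$ otherwise. In both cases $\mathrm{hi}_i-\mathrm{lo}_i$ is the slack of the test, so the test holds exactly when $\mathrm{lo}_i\le\mathrm{hi}_i$.

The adversary works in *stages* of two rounds. At the start of a stage it computes, for each pair,
$$D=|\alpha_{2j-1}-a_{2j-1}|+|\alpha_{2j}-a_{2j}|$$
from the algorithm's current values. If $D\ge1/2$, it *renews* the record by setting it equal to these values. It then makes the two requests
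$$\mathrm{lo}_i\le0\ \text{ for all }i,\qquad\text{followed by}\qquad\mathrm{hi}_i\ge0\ \text{ for some }i.\tag{8}$$
Both are available by Assertion 7, and their feasibility is shown in the proof of Assertion 9. Let $D_j$ be the sum of the values $D$ over all renewals of pair $j$.

**Assertion 8** *The algorithm pays at least $1/2$ in each stage, and $\mathrm{ALG}\ge\kappa\sum_jD_j$.*

*Proof* After the renewals, $|\alpha_i-a_i|<1/2$ for all $i$, so $\mathrm{hi}_i-\mathrm{lo}_i<-1/2$. Let $i$ be an index with $\mathrm{hi}_i\ge0$ after the second round of the stage. Suppose that $\alpha_i$ changes by $\delta$ in the first round. After that round $\mathrm{lo}_i\le0$, and hence $\mathrm{hi}_i<-1/2+|\delta|$. In the second round, $\mathrm{hi}_i$ rises by at most the total movement of $z_i$ and $\alpha_i$. So the movement in the stage exceeds $1/2$, and all unit costs are at least 1.

Between two successive records of a pair, its expensive variables move by at least $D$ in total. This gives the second claim. ∎

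**Assertion 9** *All requests are feasible, and $\mathrm{OPT}\le\beta_0+\frac{10}{m}\sum_jD_j$, where $\beta_0$ does not depend on the number of stages.*

*Proof* We define a plan for each pair $j$ and each $\gamma\in\{2,4,\dots,2N\}$. Outside pair $j$, it keeps $z_i=\alpha_i=0$, so that $P_i,P_i'\le0$. For both indices of pair $j$, it always sets
$$z_i=Z-(\alpha_i-\tau_i)_+\in[0,Z],\tag{9}$$
so that $\max\{P_i,P_i'\}=0$. Then the first request of (8) is met. The second is met as soon as one test of pair $j$ holds, since $\mathrm{hi}_i=0$ for that index.

In its *regular position*, the plan gives both expensive variables of pair $j$ the value $\gamma$. With the notation of (7), both tests then fail only if
$$a_i-1<\gamma<a_{i'}+1\le a_i+1.$$
For each record, at most one $\gamma$ has this property, and we call it *exceptional*. While $\gamma$ is exceptional, the plan lowers $\alpha_i$ to $\tau_i$, which lies in $(\gamma-2,\gamma)$ and is therefore within the bounds. The test of $i$ then holds. So the plan meets all requests, and after the first round it moves only when pair $j$ is renewed.

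At a renewal, the two thresholds change by at most $D+4$ in total. By (9), passing from the old regular position to the new one costs at most $D+4$. Passing between a regular position and its exceptional version costs at most $2(\kappa+1)$, and we charge this twice for each record. Averaged over $\gamma$, this charge is at most $4(\kappa+1)/N\le1/2$ per record. Since $D\ge1/2$, the average cost per renewal is at most $D+9/2\le10D$.

Let $\beta_0$ bound the cost of reaching the first regular position plus the charge for the first record. Averaging over $j$ and $\gamma$ proves the assertion. ∎

By Assertions 8 and 9,
$$\mathrm{OPT}\le\beta_0+\frac{10}{m\kappa}\,\mathrm{ALG},$$
while ALG tends to infinity with the number of stages. Hence a $\rho$-competitive algorithm has $\rho\ge m\kappa/10\ge k\kappa/80$. Together with Theorem 1, this gives the main result.

**Theorem 2** *For all $k\ge5$ and $\kappa\ge1$, there is an instance on a tree with $k$ leaves and cost ratio $\kappa$ on which every deterministic algorithm has competitive ratio at least $k\kappa/80$. Hence the best deterministic ratio over all such instances is $\Theta(k\kappa)$.*

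## 5 Equal Modification Cost Case

In this section all unit costs equal 1, so Theorem 1 gives the ratio $16k$.

We first consider the use of an optimal one-round algorithm in every round. One may choose $x_t\in X(w_t)$ so that the change from $x_{t-1}$ is cheapest, or so that the change from $0$ is cheapest.

Take the tree with edges $[s,u_1]$, $[u_1,r]$, $[s,u_2]$, $[u_2,l]$ and $[u_2,l']$. The last two edges have $b^+=2$, and the others are rigid. Alternate the requests "$x(l)\ge1$ or $x(l')\ge2$" and "$x(l)\le0$". Under either rule, $(x(l),x(l'))$ alternates between $(1,0)$ and $(0,0)$, at cost 1 per round. The constant plan $(0,2)$ costs 2 in total. We have proved the following.

**Theorem 3** *Neither rule of optimal one-round repair is competitive, even on a tree with six vertices and equal costs.*

Next, the factor $k$ is not peculiar to the tree of Section 4. Let $T$ be any tree in which no leaf is adjacent to $s$. Let $T_1$ be a branch with the fewest leaves, and let $S_0$ be the set of leaves outside it, so that $|S_0|\ge k/2$. Give the pendant edges at $S_0$ the bound $b^+=1$, and make all other edges rigid.

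The adversary repeats the following block. It sets $S=S_0$. While $S\ne\emptyset$, it requests "$x(l)\ge1$ for some $l\in S$" and then removes from $S$ one leaf at which the algorithm has $x(l)=1$. Afterwards it requests "$x(l)\le0$" for each $l\in S_0$ in turn.

In every block, each of the algorithm's variables $x(l)$, $l\in S_0$, takes the value 1 and later the value 0. So $n'$ blocks cost it at least $2n'|S_0|$. An offline plan raises only the leaf that is removed last, and lowers it when $S$ becomes empty, at cost 2 per block. Thus we obtain the next theorem.

**Theorem 4** *For equal costs, on every tree with $k$ leaves, none of them adjacent to $s$, there are bounds for which the best deterministic competitive ratio lies between $k/2$ and $16k$.*

Finally, we show that Theorem 1 does not extend to networks with a cycle. The online problem is defined on them in the same way.

Consider the network with edges $[s,u_1]$, $[u_1,r]$, $[s,u_2]$, a cycle $u_2,g_1,v,g_2,u_2$, and pendant edges $[g_1,l_1]$, $[g_2,l_2]$. The edge $[u_2,g_i]$ has adjustment $\alpha_i\in[0,1]$, and all other edges are rigid.

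**Assertion 10** *For any $\tau_1,\tau_2$, one can request "$\alpha_1\ge\tau_1$ or $\alpha_2\ge\tau_2$", and also "$\alpha_1\le\tau_1$ or $\alpha_2\le\tau_2$".*

*Proof* Let $\Lambda$ be large, and give weight 1 to all edges not mentioned.

For the first request, give $[g_i,l_i]$ the weight $\Lambda-2-\tau_i$, give $[u_1,r]$ the weight $\Lambda$, and give $[s,u_1]$ the weight $2\Lambda$. The edge $[u_2,g_i]$ is a shortest path between its ends, so (1) reduces to $\Lambda\le\max_i(\Lambda-\tau_i+\alpha_i)$.

For the second request, give $[g_i,v]$ the weight $\Lambda-1-\tau_i$, give $[u_1,r]$ the weight $\Lambda-1$, and give $[s,u_2]$ the weight $2\Lambda$. Now $H_2=d(u_2,v)$, and (1) reduces to $\min_i(\Lambda-\tau_i+\alpha_i)\le\Lambda$. ∎

Fix a positive integer $N$, and put $\varepsilon=1/(2N+2)$. Suppose that the algorithm is at $(a_1,a_2)$. If $a_1+a_2\ge1$, request "$\alpha_1\le a_1-\varepsilon$ or $\alpha_2\le a_2-\varepsilon$". Otherwise, request "$\alpha_1\ge a_1+\varepsilon$ or $\alpha_2\ge a_2+\varepsilon$". The algorithm pays at least $\varepsilon$ in every round.

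Compare it with the $N$ plans that stay at $(\gamma,1-\gamma)$, where $\gamma\in\{2\varepsilon,4\varepsilon,\dots,2N\varepsilon\}$. In either case, such a point violates the request only if $|\gamma-a_1|<\varepsilon$, so at most one of the $N$ points does. That plan moves $\alpha_1$ by $2\varepsilon$ in the requested direction, which keeps it in $[0,1]$ and meets the request, and then returns. Thus all requests are feasible. After $n$ rounds,
$$\mathrm{ALG}\ge n\varepsilon,\qquad\mathrm{OPT}\le1+4n\varepsilon/N.$$
So the competitive ratio is at least $N/4$. The network and its bounds do not depend on $N$, and we arrive at the last theorem.

**Theorem 5** *There is an instance with nine vertices, one cycle and equal costs on which no deterministic algorithm is competitive.*

## 6 Concluding Remarks

On a tree, the disjunctions in the center condition all point the same way: some path must be long enough. This is why the feasible potentials are closed under maximum. A cycle adds the opposite disjunction, that some path must be short enough, and Theorem 5 shows that the two together can rule out a finite ratio.

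Theorem 1 assumes that the bounds do not change with time and that all lengths stay positive. The lower bounds concern deterministic algorithms and use rigid edges. We do not know whether randomization can reduce the dependence on $\kappa$ to a polylogarithmic one against sequences fixed in advance. It also remains open which trees admit a ratio independent of the costs. The five-leaf tree of Section 4 does not.
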